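# AN EXACT DISTRIBUTION THEORY FOR LINEAR REGRESSION WITH A KNOWN HEAVY-TAILED ERROR LAW

Claude

*Autonomous unpublished manuscript*

We study the linear model with fixed carriers and i.i.d. errors whose law, including its scale, is known. For normal, logistic, Laplace and Student errors we construct a randomized equivariant estimator whose error has a density exactly proportional to the Hellinger affinity $\prod_i A(x_i^Tb)$, provided that this function is integrable. A formula of the same form holds for every error density bounded by a multiple of $(1+|u|)^{-1-\nu}$, $\nu>0$.

If $\nu>1$, which allows infinite variance, the formula holds for every design of full rank. It shows that the estimator is, up to a constant factor, as concentrated as least squares with normal errors after a small fixed fraction of the observations has been deleted at random. No condition on the dimension or the leverages is needed. For $\nu=1$ we prove a version in which a fraction of order $1/\log^2 n$ is retained. For all $\nu>0$ we obtain bounds for duplicated designs, and the rate $n^{-1/2}$ for every contrast if the design satisfies Davies' condition and the dimension is at most a small multiple of $n$.

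*AMS subject classifications.* Primary 62J05; secondary 62E15, 62F35.

*Key words and phrases.* Linear regression, fixed carriers, heavy tails, exact distribution, Hellinger affinity, missing observations, consistency.

## 1. Introduction.

With standard normal errors the least squares estimator has the distribution $N(\beta,(X^TX)^{-1})$ for every $n\times k$ design matrix $X$ of full rank. Whether a contrast can be estimated consistently is then a question of linear algebra, however large $k$ may be. With heavy-tailed errors least squares is inadequate, and the theory of its competitors depends on conditions on the carriers.

Davies (1990) studied S-estimators with fixed carriers and varying dimension. He pointed out that $(X^TX)^{-1}\to0$ does not ensure their consistency, because the informative observations may be rejected. He therefore introduced

$$\lambda_n(\alpha)=\min_{|S|=[n\alpha]}\ \min_{\|\theta\|=1}\ \max_{i\in S}|x_i^T\theta| \tag{1}$$

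and proved consistency if $\lambda_n(\alpha)$ is bounded away from zero and $k\log n/n\to0$. This condition concerns the worst subset of the carriers and the worst direction of the parameter space.

Smucler (2019) weakened the growth condition to $k/n\to0$ and obtained asymptotic normality essentially for $k^3/n\to0$. For convex M-estimators, the results of Huber (1973) and Mammen (1989) on contrasts require the largest leverage to tend to zero sufficiently fast. Dimensions proportional to $n$ have been treated for random carriers [El Karoui, Bean, Bickel, Lim and Yu (2013)], for regular fixed designs with light-tailed errors [Lei, Bickel and El Karoui (2018)] and for well-spread designs [d'Orsi, Novikov and Steurer (2021)]. The $\rho$-estimators of Baraud, Birgé and Sart (2017) need no design condition. Their bounds concern the whole vector of fitted values, however, and lose a factor of order at least $\sqrt k$ when applied to one contrast.

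We show that the exact theory of least squares has a counterpart for nonnormal errors. With logistic errors, for example, there is for every design of full rank an equivariant estimator whose error has a density proportional to

$$\prod_{i=1}^n\frac{x_i^Tb/2}{\sinh(x_i^Tb/2)}.$$

The estimator adds suitably dependent noise to the data and then samples from the square root of the likelihood.

Formulas of this kind allow us to replace the worst subset in (1) by a random subset, and the worst direction by the contrast of interest. If the error density is bounded by a multiple of $(1+|u|)^{-1-\nu}$ with $\nu>1$, heavy tails cost no more than a constant factor and the random loss of a small fraction of the observations (Theorem 2). This holds even if $k/n$ and all leverages tend to one. For Student errors we also give explicit upper and lower bounds (Theorem 3).

The results have several limitations. The error law must be known, including its scale. The estimator is not an S-estimator, and no claim is made about its breakdown point or the cost of computing it. At the normal model its standard deviation is twice that of least squares. We have also not been able to prove Theorem 2 for $\nu\le1$, where we obtain only the weaker results of Section 5.

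The closest exact results known to us are the conditional distributions of Pitman (1939), which depend on the observed residuals, and the density of regression quantiles in Koenker and Bassett (1978), which is a sum over all $k$-subsets of the observations. We have not seen the present construction elsewhere. Studying two copies of a system through their difference is a device from correlation inequalities [Ginibre (1970), Regev and Stephens-Davidowitz (2017)]. Representations by Gaussian fields with random weights were used by Biskup and Kotecký (2007) and Brydges and Spencer (2012). Errors have been compared with erasures in the block decoding of binary linear codes [Hązła, Samorodnitsky and Sberlo (2021); arXiv:2612.21208].

Section 2 defines the estimator and derives its distribution. Section 3 extends the construction to general error laws. Section 4 contains the comparison with least squares, and Section 5 treats errors that need not have a mean.

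We write $\mathbb P$ and $\mathbb E$ for probability and expectation. The letter $C$ denotes finite constants that may change from line to line and never depend on $n$, $k$ or the carriers.

## 2. The exact distribution.

Let

$$y_i=x_i^T\beta+\varepsilon_i,\qquad 1\le i\le n,$$

where the matrix $X$ with rows $x_i^T$ has rank $k$ and the $\varepsilon_i$ are i.i.d. with known distribution $F$. A randomized estimator is *equivariant* if replacing $y$ by $y+Xb$ translates its conditional distribution by $b$.

For a measurable function $a\ge0$ with $\int a^2=1$, put

$$A(t)=\int a(u)a(u-t)\,du .$$

The function $A$ is even and continuous, and $A\le A(0)=1$. We call $a$ a *root* for $F$ if it has the following property.

**R1.** For every $t$ we have $A(t)>0$, and there is a probability distribution $G_t$, depending measurably on $t$, such that $F*G_t$ has the density $u\mapsto a(u)a(u-t)/A(t)$.

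We also require:

**D1.** $\displaystyle N=\int_{\mathbb R^k}\prod_{i=1}^nA(x_i^Tb)\,db<\infty$.

If $a$ is integrable, D1 holds for every design. Indeed, $\int A=(\int a)^2$, and we may keep $k$ linearly independent carriers and bound the other factors by one.

The estimator $\hat b$ is defined in three steps.

1. Independently of the data, draw $D$ from the density
$$p(b)=N^{-1}\prod_{i=1}^nA(x_i^Tb).\tag{2}$$
2. Given $D$, and independently of the data, draw independent variables $\eta_i$ with distributions $G_{x_i^TD}$. Put $\tilde y_i=y_i+\eta_i$.
3. Draw $\hat b$ from the density proportional to $b\mapsto\prod_i a(\tilde y_i-x_i^Tb)$.

**THEOREM 1.** *Suppose R1 and D1 hold. Then $\hat b$ is almost surely well defined and is equivariant, and $\hat b-\beta$ has the density (2).*

PROOF. Put $\tilde\varepsilon_i=\varepsilon_i+\eta_i$. By R1, the pair $(\tilde\varepsilon,D)$ has at $(u,b)$ the density

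$$p(b)\prod_{i=1}^n\frac{a(u_i)a(u_i-x_i^Tb)}{A(x_i^Tb)}=N^{-1}\prod_{i=1}^na(u_i)\prod_{i=1}^na(u_i-x_i^Tb).$$

Hence $\int\prod_ia(\tilde\varepsilon_i-x_i^Tb)\,db$ is almost surely positive and finite. The conditional density of $D$ given $\tilde\varepsilon$ is proportional to $\prod_ia(\tilde\varepsilon_i-x_i^Tb)$.

Since $\tilde y=X\beta+\tilde\varepsilon$, this is also the conditional density of $\hat b-\beta$ given $\tilde\varepsilon$. Thus $\hat b-\beta$ has the same distribution as $D$. Equivariance is immediate from the construction. □

If $F$ has a density $f$ and $a=\sqrt f$, the product in (2) is the Hellinger affinity between the distributions of $y$ at $\beta$ and at $\beta+b$. This choice is possible for several classical laws. We normalize the Student law with $\nu$ degrees of freedom to have a density proportional to $(1+u^2)^{-(\nu+1)/2}$. It is the law of $Z/\sqrt{\chi^2_\nu}$, with $Z$ standard normal and independent of $\chi^2_\nu$.

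**LEMMA 1.** *The function $\sqrt f$ is a root for the normal, logistic and Laplace laws, and for the Student law with any $\nu>0$.*

PROOF. In the first three cases it suffices by symmetry to consider $t>0$.

For the standard normal law, $a(u)a(u-t)=e^{-t^2/8}f(u-t/2)$. So $G_t$ is the point mass at $t/2$.

For the logistic density $f(u)=\frac14\operatorname{sech}^2(u/2)$,

$$a(u)a(u-t)=\frac{F(u)-F(u-t)}{2\sinh(t/2)}.$$

So $G_t$ is uniform on $[0,t]$ and $A(t)=(t/2)/\sinh(t/2)$.

For $f(u)=\frac12e^{-|u|}$, the density in R1 is $g(u)=(2+t)^{-1}\exp(-\operatorname{dist}(u,[0,t]))$. We have $g=f*(g-g'')$ in the sense of distributions. Here $g-g''$ is $(2+t)^{-1}$ times the sum of Lebesgue measure on $[0,t]$ and unit masses at $0$ and $t$. This is $G_t$.

For the Student law put $m=(\nu+1)/4$. The beta integral

$$(PQ)^{-m}=\frac{\Gamma(2m)}{\Gamma(m)^2}\int_0^1\frac{(s(1-s))^{m-1}}{((1-s)P+sQ)^{2m}}\,ds$$

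applies with $P=1+u^2$ and $Q=1+(u-t)^2$, for which

$$(1-s)P+sQ=1+s(1-s)t^2+(u-st)^2 .$$

The density in R1 is therefore a mixture over $s$ of the densities of $st+c_s\varepsilon_1$, where $c_s=(1+s(1-s)t^2)^{1/2}\ge1$.

Student laws are self-decomposable [Halgreen (1979)]: for each $c\ge1$, the variable $c\varepsilon_1$ is distributed as $\varepsilon_1$ plus an independent variable. This gives $G_t$. The characteristic function of $F$ is positive, so $G_t$ is unique and depends continuously on $t$. □

With standard normal errors, (2) is the density of $N(0,4(X^TX)^{-1})$.

For a single contrast $c^T\beta$ the randomization can be removed. Let $T$ be the lower conditional median of $c^T\hat b$ given $y$. Then $T$ is equivariant, and

$$\mathbb P(|T-c^T\beta|>r)\le2\,\mathbb P(|c^T(\hat b-\beta)|>r).$$

This is because, on the first event, the second has conditional probability at least $\frac12$.

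## 3. General error laws.

We now assume only a bound on the density.

**F1($\nu$).** $F$ has a density satisfying $f(u)\le B(1+u^2)^{-(1+\nu)/2}$ for some $B<\infty$.

Symmetry is not required. A bounded symmetric unimodal density, as in Davies (1990), satisfies F1($\nu$) whenever $\mathbb E|\varepsilon_1|^\nu<\infty$. This follows from $|u|f(u)\le\mathbb P(|\varepsilon_1|>|u|/2)$.

Fix a nonzero, real, even Schwartz function $\vartheta$ whose Fourier transform vanishes outside $[-\frac12,\frac12]$, and put

$$\kappa(u)=\int_u^\infty s\,\vartheta(s)^2\,ds .$$

Then $\kappa$ is a nonnegative even Schwartz function, nonincreasing on $[0,\infty)$. Its Fourier transform vanishes outside $[-1,1]$. For $1\le M\le\infty$ and $L\ge1$ define

$$w(u)=(1+u^2)^{-(1+\nu)/4}(1+u^2/M^2)^{-1},\qquad a(u)=\text{const}\cdot(\kappa*w)(u/L),\tag{3}$$

where the constant is chosen so that $\int a^2=1$. Finite values of $M$ are needed only in Theorem 4.

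**LEMMA 2.** *Let $\nu>0$ and suppose that $F$ has a density $f\le Bw^2$. There is an $L$, depending only on $B$ and $\nu$, for which (3) is a root for $F$.*

PROOF. Constants in this proof depend only on $B$ and $\nu$. We use the inequalities

$$w(u-z)\le C(1+|z|)^{\nu+3}w(u),\tag{4}$$

$$w^2*w^2\le Cw^2,\tag{5}$$

$$L\,w(Lz)^2\le CL^{-\nu}w(z)^2\qquad(|z|\ge1).\tag{6}$$

The first follows from $1+u^2\le2(1+z^2)(1+(u-z)^2)$. For the second, note that one of $|z|$ and $|u-z|$ is at least $|u|/2$, that $w(u/2)\le Cw(u)$, and that $\int w^2\le C$. The third follows from $1+L^2z^2\ge L^2(1+z^2)/2$.

Put $a_0=\kappa*w$. By (4), $C^{-1}w\le a_0\le Cw$. Fix $t$ and write

$$h_t(u)=a_0(u)a_0(u-t),\qquad W(u)=w(u)w(u-t).$$

The function $W$ is integrable. Let $\mathscr B$ be the Banach space of continuous real functions $h$ such that $\|h\|=\sup|h|/W$ is finite and the Fourier transform of $h$ vanishes outside $[-2,2]$. Then

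$$h_t\in\mathscr B,\qquad\|h_t\|\le C,\qquad h_t\ge C^{-1}W.\tag{7}$$

Let $f_L(z)=Lf(Lz)$ be the density of $\varepsilon_1/L$, and put $Uh=f_L*h-h$. We show that $U$ is an operator on $\mathscr B$ whose norm tends to zero as $L\to\infty$, uniformly in $t$ and $M$.

Choose a Schwartz function $\chi$ whose Fourier transform equals one on $[-2,2]$. For $h\in\mathscr B$ we have $h=\chi*h$, so $|h'|\le C\|h\|W$ by (4). Splitting the convolution at $|z|=1$ and using (6) gives

$$|Uh(u)|\le C\|h\|\Big(W(u)\,\mathbb E\min(|\varepsilon_1|/L,1)+L^{-\nu}\int w(z)^2W(u-z)\,dz\Big).$$

By the Cauchy–Schwarz inequality and (5), the last integral is at most

$$\big((w^2*w^2)(u)\,(w^2*w^2)(u-t)\big)^{1/2}\le CW(u).$$

Also $\mathbb E\min(|\varepsilon_1|/L,1)\to0$, at a rate depending only on $B$ and $\nu$. This proves the assertion about $U$.

For large $L$ the series $r_t=\sum_{j\ge0}(-U)^jh_t$ therefore converges in $\mathscr B$. It satisfies $f_L*r_t=h_t$ and $\|r_t-h_t\|\le2\|U\|\,\|h_t\|$. By (7), one choice of $L$ makes $r_t\ge0$ for all $t$.

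The function $r_t(u)$ is jointly measurable in $(t,u)$, and $\int r_t=\int h_t$. Thus the normalized $a_0$ is a root for the law of $\varepsilon_1/L$. Rescaling proves the lemma. □

Under F1($\nu$), $\hat b$ will denote the estimator based on this root with $M=\infty$, unless stated otherwise. For Student errors the root $\sqrt f$ may be used instead.

**LEMMA 3.** *Let $a$ be of the form (3), or the square root of the Student density with $\nu$ degrees of freedom. Then $A$ is twice continuously differentiable, and $-A'(t)/t$ extends to a positive continuous function on $[0,\infty)$. Moreover, for a constant depending on $a$,*

$$e^{-Ct^2}\le A(t)\le C|t|^{-\nu/2}.\tag{8}$$

*If $\nu>1$, then $a$ and $A$ are integrable.*

PROOF. The function $a$ is even, and $a,a'\in L^2$. We also have $a'(u)<0$ for $u>0$. For (3) this follows from

$$(\kappa*w)'(u)=\int_0^\infty\kappa'(s)\big(w(u-s)-w(u+s)\big)\,ds .$$

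Consequently $A''(t)=-\int a'(u)a'(u-t)\,du$ is continuous and $A''(0)<0$. For $t>0$,

$$A'(t)=\int_0^\infty a'(u)\big(a(u-t)-a(u+t)\big)\,du<0 .$$

This proves the first assertion.

The lower bound in (8) follows from $A(t)\ge1-Ct^2$ and $A(t)\ge C^{-1}w(t)$. The upper bound follows from $A(t)\le2(\int_{|u|\ge|t|/2}a^2)^{1/2}$. Finally, $w$ is integrable if $\nu>1$. □

## 4. Comparison with least squares.

Let $\mathscr K$ be the class of closed convex subsets of $\mathbb R^k$ that are symmetric about zero. We use three known facts, in which $Z$ is a centred Gaussian vector and $K,K'\in\mathscr K$.

(i) $\mathbb P(Z+z\in K)\le\mathbb P(Z\in K)$ for every $z$ [Anderson (1955)].

(ii) $\mathbb P(Z\in K\cap K')\ge\mathbb P(Z\in K)\,\mathbb P(Z\in K')$ [Royen (2014)].

(iii) Marginals of log-concave functions are log-concave [Prékopa (1973)].

For a positive semidefinite matrix $Q$ put

$$\gamma(Q,K)=\lim_{\eta\downarrow0}\mathbb P\big(N(0,(Q+\eta I)^{-1})\in K\big).$$

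By (i), the limit exists and is nondecreasing in $Q$.

For $S\subset\{1,\dots,n\}$ write $Q_S=\sum_{i\in S}x_ix_i^T$. If $Q_S$ is nonsingular, $\gamma(Q_S,K)$ is the probability that the least squares error lies in $K$ when the errors are standard normal and only the observations in $S$ are available. Let $S_\delta$ be a random set that contains each index independently with probability $\delta$.

For $A$ as in Lemma 3 and $R>0$, define

$$A_1=(A-A(R))_+,\qquad A_0=\min(A,A(R)),\qquad\sigma_R^{-2}=\min_{0\le t\le R}\big(-A'(t)/t\big).$$

Thus $A=A_0+A_1$.

**LEMMA 4.** *Let $A$ be as in Lemma 3, suppose D1 holds, and let $D$ have the density (2). Given $D$, let $J$ contain each index $i$ independently with probability $A_1(x_i^TD)/A(x_i^TD)$.*

(a) *For every $K\in\mathscr K$ we have $\mathbb P(D\in\sigma_RK)\ge\mathbb E\,\gamma(Q_J,K)$.*

(b) *If $A$ is integrable and $\delta\le\int A_1/\int A$, then $J$ and $S_\delta$ can be coupled so that $J\supset S_\delta$.*

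PROOF. Write $\sigma=\sigma_R$. On $(0,R)$ the derivative of $A_1(t)e^{t^2/2\sigma^2}$ has the sign of $A'(t)+tA_1(t)/\sigma^2$. This is nonpositive because $A_1\le1$. Hence there are finite measures $m_0,m_1$ on $(0,\infty)$ such that

$$A_j(t)=e^{-jt^2/2\sigma^2}\,m_j\big(\{r:r\ge|t|\}\big),\qquad j=0,1.$$

Let $D$ and the labels $(j_i,r_i)\in\{0,1\}\times(0,\infty)$ have the joint distribution

$$N^{-1}\prod_{i=1}^n\Big(e^{-j_i(x_i^Tb)^2/2\sigma^2}\,\mathbf 1\{|x_i^Tb|\le r_i\}\,m_{j_i}(dr_i)\Big)\,db.\tag{9}$$

Then $D$ and $J=\{i:j_i=1\}$ have the joint distribution described in the lemma.

Given the labels, $D$ has a density proportional to $\exp(-b^TQ_Jb/2\sigma^2)$ on the polytope

$$P=\{b:|x_i^Tb|\le r_i,\ 1\le i\le n\}.$$

This polytope is symmetric and bounded, and has nonempty interior. Let $Z_\eta$ have the distribution $N(0,\sigma^2(Q_J+\eta I)^{-1})$. By (ii),

$$\mathbb P(Z_\eta\in\sigma K\mid Z_\eta\in P)\ge\mathbb P(Z_\eta\in\sigma K).$$

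Letting $\eta\downarrow0$ gives $\mathbb P(D\in\sigma K\mid\text{labels})\ge\gamma(Q_J,K)$. This proves (a).

For (b), fix $i$ and condition on the labels of all other indices. Suppose first that $x_i\ne0$. Let $q(t)$ be the integral over the hyperplane $\{b:x_i^Tb=t\}$ of the product of the other $n-1$ factors in (9). It is finite because $X$ has rank $k$. It is even and, by (iii), log-concave, so it is nonincreasing in $|t|$. Therefore

$$\mathbb P(j_i=1\mid\text{other labels})=\frac{\int A_1q}{\int Aq}\ge\frac{\int A_1}{\int A}.$$

The inequality holds because $A_1/A$ and $q$ are both nonincreasing in $|t|$, and so are positively correlated under the density proportional to $A$.

If $x_i=0$, the conditional probability is $A_1(0)/A(0)$. This is the maximum of $A_1/A$, so the same bound holds.

It follows that $\mathbb P(j_i=1\mid j_1,\dots,j_{i-1})\ge\delta$ for every $i$. Generating the $j_i$ successively from independent uniform variables gives the coupling. □

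**THEOREM 2.** *Suppose F1($\nu$) holds with $\nu>1$. For every $\delta\in(0,1)$ there is a constant $\sigma$, depending only on $F$, $\nu$ and $\delta$, such that*

$$\mathbb P(\hat b-\beta\in\sigma K)\ge\mathbb E\,\gamma(Q_{S_\delta},K)$$

*for all $n$ and $k$, all designs of rank $k$ and all $K\in\mathscr K$. The estimator does not depend on $\delta$ or $K$.*

PROOF. By Lemmas 2 and 3, R1 and D1 hold and $A$ is integrable. Since $A_1\uparrow A$ as $R\to\infty$, we can choose $R$ with $\int A_1\ge\delta\int A$. The assertion follows with $\sigma=\sigma_R$ from Theorem 1, Lemma 4 and the monotonicity of $\gamma$. □

For $c\ne0$ let

$$V_S(c)=\lim_{\eta\downarrow0}c^T(Q_S+\eta I)^{-1}c .$$

This is the least squares variance of $c^T\beta$ based on $S$ when the errors have unit variance. It is infinite if the contrast is not estimable from $S$. Taking $K$ to be a slab in Theorem 2 gives

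$$\mathbb P\big(|c^T(\hat b-\beta)|>\sigma r\big)\le\mathbb E\exp\Big(-\frac{r^2}{2V_{S_\delta}(c)}\Big),\qquad r>0.\tag{10}$$

Now consider a sequence of designs of arbitrary dimensions $k_n\le n$, with contrasts $c_n$. We introduce the following condition.

**D2.** $\displaystyle\lim_{\delta\uparrow1}\ \lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(V_{S_\delta}(c_n)>\eta\big)=0$.

It holds in particular if $V_{S_\delta}(c_n)\to0$ in probability for some $\delta<1$.

**COROLLARY 1.** *Suppose F1($\nu$) holds with $\nu>1$. Under D2, $c_n^T(\hat b-\beta)\to0$ in probability. If $k_n$ is bounded, D2 is equivalent to the least squares condition $c_n^T(X^TX)^{-1}c_n\to0$.*

PROOF. By (10),

$$\mathbb P\big(|c_n^T(\hat b-\beta)|>r\big)\le\mathbb P\big(V_{S_\delta}(c_n)>\eta\big)+e^{-r^2/2\sigma^2\eta}.$$

The first assertion follows on taking the three limits in D2.

D2 always implies the least squares condition, since $V_S$ is nonincreasing in $S$. For the converse, let $h_i=x_i^T(X^TX)^{-1}x_i$ be the leverages. The sum $\sum_{i\notin S_\delta}h_i$ has mean $(1-\delta)k_n$. It is therefore at most $\frac12$ with probability at least $1-2(1-\delta)k_n$, and on this event $Q_{S_\delta}\succeq X^TX/2$. □

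For Student errors the comparison can be made explicit and two-sided.

**THEOREM 3.** *Let the errors have the Student law with $\nu>1$, and let $\hat b$ be based on $\sqrt f$. Let the $w_i$ be i.i.d. $\chi^2_\nu$ variables. Let the $w_i^*$ be i.i.d. copies of $(1/Y+1/Y')^{-1}$, where $Y$ and $Y'$ are independent $\chi^2_{(\nu-1)/2}$ variables. Then, for every design of rank $k$ and every $K\in\mathscr K$,*

$$\mathbb E\,\gamma\Big(\sum_iw_i^*x_ix_i^T,K\Big)\le\mathbb P(\hat b-\beta\in K)\le\mathbb E\,\gamma\Big(\sum_iw_ix_ix_i^T,K\Big).$$

*The upper bound holds for every equivariant estimator.*

PROOF. The function $\sqrt f$ is proportional to the Student density with $(\nu-1)/2$ degrees of freedom. Hence $A(t)$ is proportional to $\int\sqrt v\,e^{-vt^2/2}\,\pi(dv)$, where $\pi$ is the law of $w_1^*$.

As in (9), introduce labels $v_i$. Given the labels, $D$ is centred Gaussian with precision matrix $\sum_iv_ix_ix_i^T$. Given the other labels, $v_i$ has a density with respect to $\pi$ proportional to $\mathbb E\,q(Z/\sqrt v)$, where $Z$ is standard normal and $q$ is even and log-concave. If $x_i=0$, the density is proportional to $\sqrt v$ instead.

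In either case the density is nondecreasing in $v$, so the conditional law of $v_i$ is stochastically larger than $\pi$. Successive coupling gives $v_i\ge w_i^*$ for all $i$. The lower bound now follows from Theorem 1.

For the upper bound write $\varepsilon_i=Z_i/\sqrt{w_i}$ and condition on the $w_i$. The weighted least squares error is then centred Gaussian with precision matrix $\sum_iw_ix_ix_i^T$, and it is independent of the residuals. The error of an equivariant estimator is distributed as this Gaussian vector plus a term depending only on the residuals and the randomization. Now apply (i). □

The upper bound describes a statistician who is told the variance of every observation. As $\nu\to\infty$, we have $w_i/\nu\to1$ and $w_i^*/\nu\to\frac14$ in probability, in agreement with the normal case.

EXAMPLE 1. Theorem 2 fails for $\delta=1$. Let $X=I_n$, let the errors be Student with $1<\nu<2$, and let $c_n=n^{-s}(1,\dots,1)^T$ with $\frac12<s<1/\nu$. Then $c_n^T(X^TX)^{-1}c_n\to0$. However, $c_n^T\varepsilon$ is of order $n^{1/\nu-s}\to\infty$. By Theorem 3, no equivariant estimator of $c_n^T\beta$ is consistent.

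EXAMPLE 2. Consider $l$ groups of $m$ observations. Their locations are unrestricted, except that their sum has the same value $\tau$ in every group. Here $n=lm$, $k=l(m-1)+1$, and every leverage equals $k/n$.

Let $m\to\infty$ with $m=o(\log l)$. Then all leverages tend to one, and for every $\alpha<1$ we eventually have $\lambda_n(\alpha)=0$. For the contrast $\tau$, the variance $V_{S_\delta}$ is $m$ divided by the number of complete groups in $S_\delta$. This number is binomial with mean $l\delta^m=l^{1-o(1)}$.

By (10), $\tau$ is estimated at the rate $l^{-1/2+o(1)}$ whenever $\nu>1$. For Student errors with $1<\nu<2$, least squares has only the rate $l^{-1+1/\nu+o(1)}$.

EXAMPLE 3. In paired comparisons, the parameters are attached to the vertices of a connected graph, with one parameter fixed at zero, and differences are observed along the edges. For the difference between two vertices, $V_{S_\delta}$ is their effective resistance after each edge has been retained with probability $\delta$. For $\nu>1$, (10) thus bounds the error on every graph in terms of resistances in bond percolation.

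## 5. Heavier tails.

If $\nu\le1$, the roots used above are not integrable and Lemma 4(b) does not apply.

Theorem 1 still applies if every leverage is less than $\nu$. To see this, note that Young's inequality gives $A\in L^q$ for every $q>1/\nu$. After normalizing so that $X^TX=I$ and omitting zero carriers, the geometric Brascamp–Lieb inequality [Ball (1989)] gives

$$N\le\prod_i\Big(\int A(\sqrt{h_i}\,t)^{1/h_i}\,dt\Big)^{h_i}<\infty .$$

We give three substitutes for Theorem 2. The first covers Cauchy errors and all designs.

**THEOREM 4.** *Suppose F1(1) holds. There are positive constants $c_0$, $\sigma$ and $C$, depending only on $F$, with the following property. For every $n\ge2$ and every design of rank $k$, there is a randomized equivariant estimator $\hat b$ such that, with $\delta=c_0/\log^2n$,*

$$\mathbb P(\hat b-\beta\in\sigma K)\ge(1-C/n)\,\mathbb E\,\gamma(Q_{S_\delta},K),\qquad K\in\mathscr K .$$

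PROOF. By enlarging $C$ we may assume that $n$ is large. Put $M=n^2$, and let $F_M$ be $F$ conditioned on $[-M,M]$. Its density is at most $8Bw^2$. Lemma 2 therefore gives a root $a_M$ for $F_M$, with $L$ independent of $n$.

Let $\hat b$ be the corresponding estimator. It is defined for all data, because $a_M$ is positive, bounded and integrable. With probability at least $1-2B/n$ all errors lie in $[-M,M]$. Conditionally on this event they are i.i.d. with law $F_M$, and Theorem 1 applies.

As $M\to\infty$, the functions $a_M$ and $a_M'$ converge in $L^2$ to $a_\infty$ and $a_\infty'$. The corresponding functions $A''$, and hence $A'(t)/t$, converge uniformly. By Lemma 3, the constant $\sigma_1$ is thus at most some $\sigma$ for all large $n$.

With $R=1$ we obtain $A_1(t)\ge(1-t^2)/2\sigma^2$ for $|t|\le1$. On the other hand, $\int A=(\int a_M)^2\le C\log^2n$. Hence $\int A_1/\int A\ge c_0/\log^2n$, and Lemma 4 completes the proof. □

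One replication removes both the logarithm and the restriction on $\nu$.

**COROLLARY 2.** *Suppose F1($\nu$) holds for some $\nu>0$, and that two independent observations are made at each carrier $x_1,\dots,x_n$. For every $\delta\in(0,1)$ there is a randomized estimator satisfying (10) for all $c\neq0$, with $\sigma$ depending only on $F$, $\nu$ and $\delta$.*

PROOF. Denote the observations at $x_i$ by $y_i$ and $y_i'$. Choose $r_0$ such that $\delta_0=\mathbb P(|\varepsilon_1-\varepsilon_2|\le r_0)>\delta$. The set $T=\{i:|y_i-y_i'|\le r_0\}$ is distributed as $S_{\delta_0}$.

Given $T$, the errors of the $y_i$, $i\in T$, are i.i.d. with a density proportional to $f(u)\,\mathbb P(|\varepsilon_2-u|\le r_0)$. This density satisfies F1($1+2\nu$).

Apply Theorem 2 to these observations, with retention probability $\delta/\delta_0$ and with the span of their carriers as the parameter space. If $c$ lies outside this span, then $V_S(c)=\infty$ for all $S\subset T$ and the bound is trivial. Averaging over $T$ gives (10). □

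Finally we return to the condition of Davies.

**D3.** $\sum_ix_ix_i^T=nI_k$, and $\lambda_n(\alpha)\ge\lambda$ for fixed $\alpha\in(0,1)$ and $\lambda>0$.

**THEOREM 5.** *Suppose D3 holds, and F1($\nu$) holds for some $\nu>0$. There are positive constants $c_0$ and $\sigma$, depending only on $F$, $\nu$, $\alpha$ and $\lambda$, such that for $k\le c_0n$ the condition D1 holds and*

$$\mathbb P\big(\sqrt n(\hat b-\beta)\in\sigma K\big)\ge(1-2e^{-c_0n})\,\gamma(I_k,K),\qquad K\in\mathscr K .$$

PROOF. Put $\theta=(1-\alpha)/2$. By D3, for every $b$ at least $2\theta n$ indices satisfy $|x_i^Tb|\ge\lambda\|b\|$. Hence

$$Q_S\succeq\theta\lambda^2nI_k\quad\text{whenever }|S|\ge(1-\theta)n.\tag{11}$$

By Lemma 3 there is a $\zeta>0$ with $A(\lambda r)\le(2r)^{-\zeta}$ for all $r\ge1$. Let $\omega_k$ be the volume of the unit ball. For $k\le\theta\zeta n$,

$$\int_{\|b\|>1}\prod_iA(x_i^Tb)\,db\le k\omega_k\int_1^\infty(2r)^{-2\theta\zeta n}r^{k-1}\,dr\le\omega_k2^{-2\theta\zeta n}.$$

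This proves D1.

By (8) and D3, $N\ge\omega_k\rho^ke^{-Cn\rho^2}$ for every $\rho>0$. Choosing first $\rho$ and then $c_0$ sufficiently small, we obtain

$$\mathbb P(\|D\|>1)\le2^{-\theta\zeta n}.\tag{12}$$

Choose $R$ such that $A(R)\le(\theta/4)A(2/\sqrt\theta)$, and let $J$ be as in Lemma 4. If $\|D\|\le1$, at most $\theta n/4$ indices satisfy $|x_i^TD|>2/\sqrt\theta$. Given $D$, each of the remaining indices is missing from $J$ with probability at most $\theta/4$. The conditional mean of $n-|J|$ is therefore at most $\theta n/2$.

Hoeffding's inequality and (12) give

$$\mathbb P\big(|J|<(1-\theta)n\big)\le2^{-\theta\zeta n}+e^{-\theta^2n/2}.$$

After decreasing $c_0$ if necessary, the theorem follows from (11), Lemma 4(a) and Theorem 1, with $\sigma=\sigma_R/(\lambda\sqrt\theta)$. □

Under the conditions of Theorem 5, every contrast with $\|c\|=1$ is estimated with error $O_p(n^{-1/2})$, and $\|\hat b-\beta\|=O_p(\sqrt{k/n})$. The largest coordinate error is $O_p(\sqrt{\log(2k)/n})$. These are the rates of least squares with normal errors.

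## REFERENCES

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

BALL, K. (1989). Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **1376** 251–260. Springer, Berlin.

BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* **207** 425–517.

BISKUP, M. and KOTECKÝ, R. (2007). Phase coexistence of gradient Gibbs states. *Probab. Theory Related Fields* **139** 1–39.

BRYDGES, D. and SPENCER, T. (2012). Fluctuation estimates for sub-quadratic gradient field actions. *J. Math. Phys.* **53** 095216.

DAVIES, L. (1990). The asymptotics of S-estimators in the linear regression model. *Ann. Statist.* **18** 1651–1675.

D'ORSI, T., NOVIKOV, G. and STEURER, D. (2021). Consistent regression when oblivious outliers overwhelm. *Proc. Mach. Learn. Res.* **139** 2297–2306.

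EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

GINIBRE, J. (1970). General formulation of Griffiths' inequalities. *Comm. Math. Phys.* **16** 310–328.

HALGREEN, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. *Z. Wahrsch. Verw. Gebiete* **47** 13–17.

HĄZŁA, J., SAMORODNITSKY, A. and SBERLO, O. (2021). On codes decoding a constant fraction of errors on the BSC. *Proc. 53rd ACM Symp. Theory of Computing* 1479–1488.

HUBER, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

KOENKER, R. and BASSETT, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

LEI, L., BICKEL, P. J. and EL KAROUI, N. (2018). Asymptotics for high dimensional regression M-estimates: Fixed design results. *Probab. Theory Related Fields* **172** 983–1079.

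MAMMEN, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* **17** 382–400.

PITMAN, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* **30** 391–421.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

REGEV, O. and STEPHENS-DAVIDOWITZ, N. (2017). An inequality for Gaussians on lattices. *SIAM J. Discrete Math.* **31** 749–757.

ROYEN, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48** 139–145.

SMUCLER, E. (2019). Asymptotics for redescending M-estimators in linear models with increasing dimension. *Statist. Sinica* **29** 1065–1081.

*A sharp Bhattacharyya entropy inequality for binary linear codes* (2026). Preprint, arXiv:2612.21208.
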